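\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ask}{\mathsf{ask}\,}
\newcommand{\sto}[1]{\underline{#1}}
\newcommand{\asks}[1]{\langle #1\rangle}
\newcommand{\one}{\mathrm{I}}
\newcommand{\then}{\mathbin{;}}
\newcommand{\red}{\mathrel{\triangleright}}
\newcommand{\lts}[1]{\xrightarrow{#1}}
\newcommand{\new}[1]{{\textstyle\bigwedge}#1.\,}
\newcommand{\sel}[1]{{\textstyle\bigvee}#1.\,}
\newcommand{\iter}{{*}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\R}{\mathrel{\mathcal{R}}}
\newcommand{\Hrel}{\mathrel{\mathcal{H}}}

\title{Full Abstraction and a Complete Algebra\\ for Read-Only Linked Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

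\begin{document}
\maketitle

\begin{abstract}
Horne and Sassone introduced a process calculus in which SPARQL queries read
persistent RDF triples, together with a bisimulation intended as a sound proof
technique for contextual equivalence. The converse was obtained only for a
language with updates. This work characterises contextual equivalence of closed
processes in the read-only calculus itself. A new labelled bisimulation is
proven sound and complete, for any aliases between URIs and any constraints
which are invariant under renaming of blank nodes. The result holds both for
the full calculus and for its safe fragment, where every selected variable is
matched against data. The original bisimulation is sound but incomplete for the
safe fragment, and is unsound for the full calculus. The original algebra is
then extended to an infinitary proof system which is complete for the full
calculus. Finally, for processes without iteration, with equality constraints
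and finitely many aliases, contextual equivalence in the full calculus is shown
to be PSPACE-complete.
\end{abstract}

\section{Introduction}

From the point of view of a client, much of the Web of Data is read-only. A
client may query triples published by others and may publish triples of its
own, but it cannot retract what has been published. An optimiser for such
clients needs to know which rewritings of a program cannot be detected by any
other program sharing the data. Contextual equivalence makes this requirement
precise.

Horne and Sassone~\cite{HS11} model this setting by a calculus in which queries
run beside persistent triples and pass their results to continuations. Their
main theorem states that labelled bisimilarity implies contextual equivalence,
and it is used to verify an algebra of queries. They remark that completeness
requires an extension of the calculus, and later proved it for a language with
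updates~\cite{HS14}. No characterisation of contextual equivalence appears to
be known for the read-only calculus.

This work provides such a characterisation, with no new operators and no added
observations. It is the bisimulation which changes. A triple supplied to a
query remains available for ever, and a context cannot tell whether it was
read. A relation called store bisimilarity accounts for both facts, and
Theorem~\ref{thm:main} shows that it coincides with contextual equivalence. The
analysis also reveals that the original soundness theorem needs a restriction,
because the reduction rules allow a select to guess a blank node which it has
not read. Two calculi are therefore treated together: the full calculus, and
the safe calculus, in which selected variables must be matched against data.

The treatment of inputs follows asynchronous bisimulation~\cite{ACS98} and,
more closely, the fully abstract bisimilarity of Aristiz\'abal et al.\ for
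concurrent constraint programming~\cite{ABPPV11,ABPV12}. Busi, Gorrieri and
Zavattaro study related congruences for Linda~\cite{BGZ98}. These results
characterise equivalences which observe barbs~\cite{MS92}. Completeness proofs
for calculi with private names also tend to signal success, and to record
extruded names, on fresh channels (see for instance~\cite{JR05}). None of these
tools is available here. There are no barbs, a query whose pattern consists of
variables can read any marker, and no marker can be removed. The observers used
in this work are instead recognised by the ordinal height of their reduction
trees. They remember blank nodes without recording them in the store until a
final check.

Two consequences are drawn. The algebra of~\cite{HS11} is extended to an
infinitary system which proves exactly the contextual equivalences of the full
calculus (Theorem~\ref{thm:algebra}). For processes without iteration, with
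equality constraints and finitely many aliases, equivalence is decidable in
polynomial space, and is PSPACE-complete in the full calculus
(Theorem~\ref{thm:pspace}).

Section~\ref{sec:syntax} recalls the calculus and fixes three conventions which
are implicit in~\cite{HS11}. Section~\ref{sec:bisim} defines store
bisimulation. Section~\ref{sec:observers} constructs the observers and proves
the main theorem. Section~\ref{sec:algebra} presents the complete algebra and
the decision procedure.

\section{A syntax and semantics for read-only processes}
\label{sec:syntax}

\subsection{A syntax for triples, queries and processes}

Names and literals, together called values, form disjoint countably infinite
sets. Infinitely many names are \emph{anonymous} and infinitely many are not.
Only anonymous names may be bound as blank nodes. A variable $z$ ranges either
over names or over literals. A triple $C=(s\ p\ o)$ consists of two names and a
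value, for which variables may stand.

A set $\beta$ of aliases between non-anonymous names generates a preorder
$\sqsubseteq$ on values, which extends pointwise to triples. Thus an anonymous
name is related only to itself. Queries and processes are as follows.
\begin{align*}
U &::= \ask C \mid \phi \mid U\oplus U \mid U\otimes U \mid \sel{z}U
       \mid \iter U \mid U\then P\\
P &::= \bot \mid P\parallel P \mid \new{a}P \mid U \mid \sto{C}
\end{align*}
The queries are ask, constraint, choice, tensor, select, iteration and then.
The processes are nothing, par, blank node, query and stored triple.

The first convention is that select binds a variable and never captures a name.
Processes are closed, meaning without free variables, unless stated otherwise.
They may have free names. The second convention is that satisfaction of closed
constraints, $\vDash\phi$, is invariant under permutations of anonymous names.
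The constraints include true ($\one$) and false ($0$) and are otherwise
arbitrary.

\paragraph{Multisets.}
The letters $E,F,G,S,T$ range over finite multisets of closed triples. Sum,
inclusion, pointwise maximum and truncated difference are written $+$,
$\subseteq$, $\cup$ and $-$. The parallel composition of the stored triples of
$E$ is $\sto{E}$. The tensor of the asks for them is $\asks{E}$, with
$\asks{\emptyset}=\one$.

Write $E\sqsubseteq F$ if some bijection matches each triple of $E$ with a
triple of $F$ above it. In that case the same anonymous names occur in $E$ and
$F$. Write $E\cong F$ if $E\sqsubseteq F\sqsubseteq E$. Following the cycles of
the composite bijection shows that $E\cong F$ holds exactly when $E$ and $F$
are equal up to replacing triples $C$ by triples $C'$ with
$C\sqsubseteq C'\sqsubseteq C$. In particular, $S+E\cong T+E$ implies
$S\cong T$.

\paragraph{Standard forms.}
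Structural congruence $\equiv$ includes renaming of bound names, makes
$\parallel$ a commutative monoid with unit $\bot$, and lets blank node
quantifiers commute. It also satisfies $\new{a}\bot\equiv\bot$, and
$(\new{a}P)\parallel Q\equiv\new{a}(P\parallel Q)$ for $a$ not free in $Q$.
Processes are identified up to $\equiv$.

The letters $\alpha,\gamma,\delta,\varepsilon$ denote finite sets of anonymous
names, and juxtaposition denotes their union. The letters $M,N$ denote parallel
compositions of queries. Every process has a \emph{standard form}
$\new{\gamma}(\sto{S}\parallel M)$, whose \emph{store} is $S$. It is unique up
to the order of components, congruence inside queries, renaming of $\gamma$,
and \emph{vacuous} quantifiers, which bind no occurrence.

\subsection{Transitions and reductions}

An \emph{answer} $U\Downarrow_E R$ says that $U$ can be resolved using the
triples $E$, leaving $R$. Answers are the labelled transitions for queries
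of~\cite{HS11}, and are generated by the following clauses.
\begin{itemize}
\item $\ask C\Downarrow_{\{C'\}}\bot$ if $C'\sqsubseteq C$, and
  $\phi\Downarrow_\emptyset\bot$ if $\vDash\phi$.
\item The answers of $U\oplus V$ are those of $U$ and those of $V$. The answers
  of $\sel{z}U$ are those of the instances $U\{v/z\}$, for all values $v$ of
  the sort of $z$.
\item If $U\Downarrow_E R$ and $V\Downarrow_F R'$, then
  $U\otimes V\Downarrow_{E+F}R\parallel R'$.
\item If $U\Downarrow_E R$, then $U\then P\Downarrow_E R\parallel P$.
\item The answers of $\iter U$ are those of the powers $U^n$ for $n\geq0$,
  where $U^0=\one$ and $U^{n+1}=U\otimes U^n$.
\end{itemize}
By induction, labels are \emph{downward closed}: if $U\Downarrow_E R$ and
$E'\sqsubseteq E$, then $U\Downarrow_{E'}R$.

A process moves by \emph{firing} one query. Some triples come from its store,
and the others are requested on the label:
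\[
\new{\gamma}(\sto{S}\parallel M\parallel U)\ \lts{E}\
\new{\gamma}(\sto{S}\parallel M\parallel R)
\qquad\text{if } U\Downarrow_{E+F}R,\ \ F\subseteq S,\ \
\text{and no name of $\gamma$ occurs in $E$.}
\]
Any standard form may be used, including one with vacuous quantifiers. A
\emph{reduction} $P\red P'$ is a transition with empty label. These are the
commitments of~\cite{HS11}, under the third convention: the query displayed in
the premise of a commitment rule is the query consumed by that premise. Without
this reading, the context rule would allow $\one\parallel(0\then P)$ to release
$P$.

The transition relations and equivalences in this work are invariant under
permutations of anonymous names. This is used tacitly to keep bound names
fresh. For instance, suppose that a reduction is to be matched, and that
$\alpha$ is free neither in the two processes nor in the result of the
reduction. By exchanging $\alpha$ with fresh names, the reply can be chosen so
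that $\alpha$ is not free in its result either.

\subsection{Safe processes and exposed processes}

A select may choose a bound name which occurs in no stored triple, as in the
following reduction.
\begin{equation}\label{eq:guess}
\big(\new{a}\ask(a\ a\ a)\big)\parallel\sel{z}\big(\one\then\sto{(z\ z\ z)}\big)
\ \red\ \new{a}\big(\ask(a\ a\ a)\parallel\sto{(a\ a\ a)}\big)
\end{equation}
A syntactic condition excludes such guesses. A variable is \emph{grounded} in
$\ask C$ if it occurs in $C$. It is grounded in $U\otimes V$ if it is grounded
in either part, and in $U\oplus V$ if it is grounded in both. It is grounded in
$U\then P$, and in a select over $U$ of another variable, if it is grounded in
$U$. No variable is grounded in a constraint or an iteration. A process is
\emph{safe} if, in each subterm $\sel{z}U$, the variable $z$ is grounded in
$U$. Transitions preserve safety.

If $z$ is grounded in $U$ and $b$ is anonymous, then, by induction on $U$, the
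name $b$ occurs on the label of every answer of every closed instance of
$U\{b/z\}$. A further induction gives the following property.
\begin{equation}\label{eq:safe}
\text{If $U$ is safe and $U\Downarrow_E R$, each anonymous name free in $R$ is
free in $U$ or occurs in $E$.}
\end{equation}
The \emph{full calculus} admits all processes and contexts. The \emph{safe
calculus} admits only safe ones. Unless one is specified, every definition and
result applies to each of the two.

A process is exposed when it binds no name which a context could obtain.

\begin{definition}[Exposed process]
A process $A$ is exposed if $A\equiv\sto{S}\parallel\new{\gamma}M$, where no
name of $\gamma$ occurs in $S$ and, in the full calculus, $\gamma$ is empty.
Its store $S$ is written $\st(A)$.
\end{definition}

Every process has the form $\new{\delta}A$ with $A$ exposed. In the safe
calculus, $\delta$ can be chosen so that all its names occur in $\st(A)$.
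Exposed processes interact only through their stores.

\begin{lemma}[Decomposition]\label{lem:dec}
\leavevmode
\begin{enumerate}
\item If $P\red P'$, then $P\parallel R\red P'\parallel R$ and
  $\new{\alpha}P\red\new{\alpha}P'$. If $\new{\alpha}P\red X$ and $\alpha$ is
  not free in $X$, then $X\equiv\new{\alpha}P'$ for some $P\red P'$.
\item Let $A$ and $D$ be exposed. Then $A\parallel D$ is exposed. Moreover,
  $A\parallel D\lts{E}X$ if and only if $X\equiv P'\parallel D$, where
  $A\lts{E+F}P'$ and $F\subseteq\st(D)$, or the same holds with $A$ and $D$
  exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part, and the ``if'' direction of the second, are immediate from
standard forms. For the other direction, let
$A\equiv\sto{S}\parallel\new{\gamma}M$ and
$D\equiv\sto{T}\parallel\new{\delta}N$, with fresh bound names. Suppose that a
query $U$ of $M$ fires, leaving $R$. In the full calculus $\delta$ is empty. In
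the safe calculus no name of $\delta$ occurs in $U$, $S$, $T$ or $E$, hence
none is free in $R$, by~\eqref{eq:safe}. In both cases the scope of $\delta$
can be returned to $N$, while any vacuous quantifiers used by the step are
assigned to $A$. Take $F$ to be the triples drawn from $T$.
\end{proof}

\section{A bisimulation for persistent stores}
\label{sec:bisim}

\subsection{Contextual equivalence}

The reference equivalence is the one used in~\cite{HS11}, which is reduction
closed in the style of Honda and Yoshida~\cite{HY95}. It observes nothing
except reductions.

\begin{definition}[Contextual equivalence]
A relation $\R$ is reduction closed if $P\R Q$ and $P\red P'$ imply that
$Q\red Q'$ for some $Q'$ with $P'\R Q'$. Contextual equivalence, $\simeq$, is
the greatest symmetric reduction closed relation preserved by all contexts.
Parallel equivalence, $\asymp$, is the greatest symmetric reduction closed
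relation preserved by the contexts $[\,\cdot\,]\parallel R$.
\end{definition}

A hole in the position of a query may be filled only by queries. Clearly
${\simeq}\subseteq{\asymp}$. The relation $\asymp$ is an equivalence, since the
identity and ${\asymp}\circ{\asymp}$ satisfy its defining conditions.

The following equivalences, which follow from Theorem~\ref{thm:main} and
Lemma~\ref{lem:queries}, show why labels should not be matched exactly.
\begin{equation}\label{eq:examples}
\one\oplus\ask C\simeq\one
\qquad\qquad
\ask C\then(\ask C\then P)\simeq\ask C\then(\one\then P)
\end{equation}
In the first, reading $C$ has no visible effect. In the second, the triple
which resolved the first ask is still present for the next. However,
multiplicities are observable. The queries $\ask C\otimes\ask C$ and $\ask C$
are distinguished by a single stored copy of $C$.

\subsection{Store bisimulation}

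The new relation opens the obtainable blank nodes and compares the stores. A
reply may request fewer triples than the challenge, and the triples requested
by the challenge are retained on both sides. The last two features are adapted
from the symbolic bisimilarity of~\cite{ABPPV11,ABPV12}.

\begin{definition}[Store bisimulation]\label{def:bisim}
A symmetric relation $\R$ is a store bisimulation if, whenever $P\R Q$, there
are names $\alpha$ and exposed processes $A$ and $B$ such that the following
hold.
\begin{enumerate}
\item $P\equiv\new{\alpha}A$, $Q\equiv\new{\alpha}B$ and $\st(A)\cong\st(B)$.
\item If $A\lts{E}P'$, then $B\lts{F}Q'$ for some $F\subseteq E$ and $Q'$ with
  $P'\parallel\sto{E}\R Q'\parallel\sto{E}$. The same holds with $A$ and $B$
  exchanged.
\end{enumerate}
The triple $(\alpha,A,B)$ is called a witness. Store bisimilarity, $\approx$,
is the greatest store bisimulation.
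\end{definition}

The identity is a store bisimulation. If $(\alpha,A,B)$ is a witness for
$P\approx Q$, then $(\emptyset,A,B)$ shows that $A\approx B$, and
$(\alpha\cup\{a\},A,B)$ shows that $\new{a}P\approx\new{a}Q$.

\begin{lemma}[Soundness for parallel contexts]\label{lem:par}
Store bisimilarity is preserved by $[\,\cdot\,]\parallel R$ and is reduction
closed. Hence ${\approx}\subseteq{\asymp}$.
\end{lemma}
\begin{proof}
Let $\R$ consist of the pairs $(P\parallel R,Q\parallel R)$ with $P\approx Q$.
Take a witness $(\alpha,A,B)$ for $P\approx Q$ and write
$R\equiv\new{\delta}D$ with $D$ exposed, where $\alpha$ and $\delta$ are fresh.
The claim is that $(\alpha\delta,A\parallel D,B\parallel D)$ is a witness for
$\R$. The first clause is clear. By Lemma~\ref{lem:dec}, a transition of
$A\parallel D$ with label $E$ has one of two forms.

Suppose that it leads to $P'\parallel D$, where $A\lts{E+F}P'$ and
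$F\subseteq\st(D)$. Then $B\lts{E'+F'}Q'$ for some $E'\subseteq E$ and
$F'\subseteq F$, with $P'\parallel\sto{E+F}\approx Q'\parallel\sto{E+F}$. Hence
$B\parallel D\lts{E'}Q'\parallel D$. Since $D\equiv\sto{F}\parallel D'$ for
some $D'$, it follows that
$P'\parallel D\parallel\sto{E}\R Q'\parallel D\parallel\sto{E}$.

Suppose instead that it leads to $A\parallel R'$, where $D\lts{E+F}R'$ and
$F\subseteq\st(A)$. There is $F'\subseteq\st(B)$ with $F'\sqsubseteq F$. By
downward closure $D\lts{E+F'}R'$, so $B\parallel D\lts{E}B\parallel R'$. After
adding $\sto{E}$ the results are related by $\R$, because $A\approx B$.

For reduction closure, let $P\approx Q$ and $P\red X$. Choose a witness with
$\alpha$ not free in $X$. Then $X\equiv\new{\alpha}P'$ with $A\red P'$. Hence
$B\red Q'$ with $P'\approx Q'$, and $Q\red\new{\alpha}Q'\approx X$.
\end{proof}

\section{Observers for the read-only calculus}
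\label{sec:observers}

This section proves the converse of Lemma~\ref{lem:par}, and then the main
theorem. Every observer is a process placed in parallel, and uses no constraint
other than $\one$.

\subsection{Heights in place of barbs}

An ordinal below $\omega^\omega$ is a polynomial in $\omega$ with natural
coefficients. Sums of ordinals are always natural sums, so they are computed
coefficientwise and are strictly monotone in each argument. The ordinals below
$\omega^d$ are closed under sums. The following \emph{weight} is a termination
measure of the familiar multiset kind~\cite{DM79}.
\begin{gather*}
w(\bot)=w(\sto{C})=0\qquad w(\ask C)=w(\phi)=1\qquad
w(\new{a}P)=w(P)\qquad w(\sel{z}U)=w(U)\\
w(P\parallel Q)=w(P)+w(Q)\qquad w(U\otimes V)=w(U)+w(V)\qquad
w(U\then P)=w(U)+w(P)\\
w(U\oplus V)=\max(w(U),w(V))\qquad
w(\iter U)=\min\{\omega^d : d\in\mathbb{N},\ \omega^d\geq w(U)\}
\end{gather*}
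Weights are invariant under $\equiv$ and substitution. By induction,
$U\Downarrow_E R$ implies $w(R)<w(U)$. In the case of iteration, $R$ is a
finite composition of processes of weight below $\omega^d=w(\iter U)$. Hence
every transition decreases the weight, and the \emph{height}
$h(P)=\sup\{h(P')+1 : P\red P'\}$ is well defined.

Define safe queries by $\Theta_0=\one$ and
$\Theta_{d+1}=\iter(\one\then\Theta_d)$. No answer of $\Theta_d$ leaves a
stored triple.

\begin{lemma}[Heights]\label{lem:height}
The following hold: $h(P)\leq w(P)$;
$h(\new{\alpha}(P\parallel Q))\geq h(P)+h(Q)$;
$h(\Theta_d)=w(\Theta_d)=\omega^d$; and $P\asymp Q$ implies $h(P)=h(Q)$.
\end{lemma}
\begin{proof}
The first and last claims follow by induction on weights. The natural sum
$\xi+\eta$ is the least ordinal above all $\xi'+\eta$ and $\xi+\eta'$ with
$\xi'<\xi$ and $\eta'<\eta$. So the second claim follows by induction from
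Lemma~\ref{lem:dec}(1). Finally, $w(\Theta_d)=\omega^d$ by definition, and
$\Theta_{d+1}$ reduces to $n$ copies of $\Theta_d$ for every $n$. By induction,
$h(\Theta_{d+1})\geq\sup_n\omega^d\cdot n=\omega^{d+1}$.
\end{proof}

A test can now be made compulsory, by giving it an alternative of great height.

\begin{lemma}[Forcing]\label{lem:force}
If $P\asymp Q$ and $P\parallel U\red X$ by firing $U$, then
$Q\parallel U\red Y$ by firing $U$, for some $Y\asymp X$.
\end{lemma}
\begin{proof}
Choose $d$ with $\omega^d>h(X)$, and let $U'=U\oplus(\one\then\Theta_d)$. The
reduction $P\parallel U'\red X$ is matched by some $Q\parallel U'\red Y$ with
$Y\asymp X$, so $h(Y)<\omega^d$. If this step did not fire $U'$, or used its
right branch, then $Y$ would have $U'$ or $\Theta_d$ as a component. That would
give $h(Y)\geq\omega^d$. Hence the step uses an answer of $U$.
\end{proof}

\begin{lemma}[Reading the store]\label{lem:store}
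Let $X=\new{\alpha}(\sto{S}\parallel M)$ and
$Y=\new{\gamma}(\sto{T}\parallel N)$, where $\alpha$ and $\gamma$ are free in
neither process. If $X\asymp Y$, then $T\sqsubseteq S\sigma$ for some
substitution $\sigma$ of names for the names in $\alpha$. In particular, $S$
and $T$ have the same size.
\end{lemma}
\begin{proof}
In $\asks{S}$, replace the names of $\alpha$ which occur by distinct variables,
and select these variables. The resulting query is safe and fires beside $X$.
By Lemma~\ref{lem:force} it fires beside $Y$. So $F\sqsubseteq S\sigma$ for
some $\sigma$ and some $F\subseteq T$. Thus $T$ is at least as large as $S$. By
symmetry the sizes are equal, so $F=T$.
\end{proof}

\subsection{Remembering blank nodes}

Lemma~\ref{lem:store} matches the blank nodes of two processes once. However,
separate tests might be answered with different matchings. A \emph{holder}
keeps a name between tests:
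\[
H_d(a)\ =\ \Theta_d\oplus\sel{z}\big(\ask(z\ z\ z)\then\sto{(z\ z\ a)}\big).
\]
It is safe, and has weight and height $\omega^d$. Its right branch publishes
$a$ under a tag which can be chosen later.

For a finite set $J\subseteq\mathbb{N}$ and a map $f$ from $J$ to names, let
$H_f$ be the parallel composition of the $H_d(f(d))$ for $d\in J$. Its weight
and height are $\sum_{d\in J}\omega^d$. Say that $J$ \emph{dominates} $P$ if
$w(P)<\omega^d$ for all $d\in J$. The next lemma shows that corresponding
holders hold corresponding names.

\begin{lemma}[Identification of names]\label{lem:ident}
Let $X=\new{\alpha}(\sto{S}\parallel M\parallel H_f)$ and
$Y=\new{\gamma}(\sto{T}\parallel N\parallel H_g)$, where $f$ and $g$ have a
common domain $J$ which dominates $M$ and $N$. Suppose that $X\asymp Y$, that
$\im f\subseteq\alpha$, and that each name of $\alpha$ occurring in $S$ lies in
$\im f$. Then $\im g\subseteq\gamma$, and some renaming of $\gamma$ turns $g$
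into $f$ and turns $T$ into a multiset $T'\cong S$, whose bound names all lie
in $\im f$.
\end{lemma}
\begin{proof}
Take $\alpha$ and $\gamma$ disjoint from each other and from the free names of
$X$ and $Y$. Choose distinct fresh anonymous names $k_d$ for $d\in J$, and
compose both processes with the stored triples
$K=\{(k_d\ k_d\ k_d) : d\in J\}$.

Fire the holders on the left in decreasing order of $d$, each by its right
branch with $z=k_d$. The claim is that each reply does the same. Suppose that
this is so for the indices above $d$. After the step for $d$, the left process
has weight below $\omega^d$. The reply must therefore fire $H_d(g(d))$, since
otherwise its height remains at least $\omega^d$. By Lemma~\ref{lem:store} the
stores have equal sizes before and after the step, so the reply uses the right
branch. The left store now has two triples whose subject is the free anonymous
name $k_d$. By Lemma~\ref{lem:store}, the right store has at least two. It had
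only one before the step, so the reply chose $z=k_d$. This proves the claim.

The final processes are related by $\asymp$, and their stores are
\[
S^+=S+K+\{(k_d\ k_d\ f(d)) : d\in J\},\qquad
T^+=T+K+\{(k_d\ k_d\ g(d)) : d\in J\}.
\]
Lemma~\ref{lem:store} gives substitutions $\sigma$ on $\alpha$ and $\tau$ on
$\gamma$ with $T^+\sqsubseteq S^+\sigma$ and $S^+\sqsubseteq T^+\tau$. Both
matchings pair triples with subject $k_d$ only with each other, and each of
$S^+$ and $T^+$ has exactly two such triples. Neither $f(d)$ nor $g(d)$ is
$k_d$, so neither is related to $k_d$. Therefore
\[
g(d)\sqsubseteq\sigma(f(d)),\qquad f(d)\sqsubseteq\tau(g(d)),\qquad
T\sqsubseteq S\sigma,\qquad S\sqsubseteq T\tau .
\]
As $f(d)$ is anonymous, $f(d)=\tau(g(d))$. If $g(d)$ were not in $\gamma$, it
would be a free name of $Y$ equal to $f(d)\in\alpha$, which was excluded. So
$g(d)\in\gamma$. Hence $g(d)$ is anonymous and $g(d)=\sigma(f(d))$. Thus
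$\sigma$ and $\tau$ restrict to inverse bijections between $\im f$ and $\im g$.

Rename each $g(d)$ to $f(d)$, and let $T'$ be the image of $T$. By the
hypothesis on $S$, this renaming sends $S\sigma$ to $S$, so $T'\sqsubseteq S$.
Hence no name of $\gamma\setminus\im g$ occurs in $T$. It follows that
$T\tau=T'$, so also $S\sqsubseteq T'$.
\end{proof}

The candidate bisimulation relates processes which are equivalent while their
opened names are held. Write $P\Hrel Q$ if there is a map $f$, whose domain
dominates $P$ and $Q$ and whose image $\alpha$ consists of anonymous names,
such that
\begin{equation}\label{eq:held}
\new{\alpha}(P\parallel H_f)\ \asymp\ \new{\alpha}(Q\parallel H_f).
\end{equation}
In the safe calculus, each name of $\alpha$ is also required to occur free in
the stores of both $P$ and $Q$. The relation $\Hrel$ is symmetric. The empty
map shows that ${\asymp}\subseteq{\Hrel}$.

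\begin{lemma}[Holders remain idle]\label{lem:idle}
The relation $\Hrel$ is reduction closed.
\end{lemma}
\begin{proof}
Assume~\eqref{eq:held}, where $f$ has domain $J$, and let $P\red P'$. The left
side reduces to $\new{\alpha}(P'\parallel H_f)$, whose height is at least
$\Omega=\sum_{d\in J}\omega^d$. A reply which fires the holder with index $d$
replaces it by some $R$ with $w(R)<\omega^d$. Since $w(Q)+w(R)<\omega^d$, the
result has weight below $\Omega$, contradicting Lemma~\ref{lem:height}.

So the reply fires a query of $Q$. As $H_f$ contributes no triple to the store,
the result is $\new{\alpha}(Q'\parallel H_f)$ with $Q\red Q'$. Weights decrease
and stored triples persist, so the same $f$ shows that $P'\Hrel Q'$.
\end{proof}

One observer serves both to open further blank nodes and to supply triples
which mention held names.

\begin{lemma}[Opening and supplying]\label{lem:open}
Let $P\Hrel Q$ and $P\equiv\new{\delta}A$, where $A$ is exposed and $\delta$ is
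not free in $Q$. In the safe calculus, suppose that every name of $\delta$
occurs in $\st(A)$. Then, for each $E$, there is a process
$B\equiv\sto{T}\parallel\new{\gamma}N$, with no name of $\gamma$ in $T$, such
that
\[
Q\equiv\new{\delta}B,\qquad T\cong\st(A),\qquad
A\parallel\sto{E}\Hrel B\parallel\sto{E}.
\]
\end{lemma}
\begin{proof}
Assume~\eqref{eq:held}, with $\alpha$ disjoint from $\delta$, and let
$S=\st(A)$. Choose a bijection $f'$ onto $\alpha\delta$ from a set of indices
which dominates $P$ and $Q$ and is disjoint from the domain of $f$. Take one
variable for each name of $\alpha\delta$, and define
\[
O\ =\ \sel{\vec z}\Big(\big(\asks{S}\then(\sto{E}\parallel H_{f'})\big)
\{\vec z/\alpha\delta\}\Big).
\]
In the safe calculus all these names occur in $S$, so $O$ is safe.

Beside the left side of~\eqref{eq:held}, fire $O$ with $\vec z=\alpha\delta$.
The result is
\[
X=\new{\alpha\delta}\big(A\parallel\sto{E}\parallel H_f\parallel H_{f'}\big).
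\]
By Lemma~\ref{lem:force}, $O$ also fires beside the right side, selecting some
names $\vec b$. For a standard form $\new{\gamma_0}(\sto{T_0}\parallel N_0)$ of
$Q$, possibly with vacuous quantifiers, the result is
\[
Y=\new{\alpha\gamma_0}\big(\sto{T_0}\parallel N_0\parallel H_f\parallel
(\sto{E}\parallel H_{f'})\{\vec b/\alpha\delta\}\big),
\qquad\text{where } X\asymp Y.
\]
Since $A$ is exposed, every bound name in the store $S+E$ of $X$ is held. So
Lemma~\ref{lem:ident} applies, with the map $f\cup f'$ on the left.

The renaming which it provides fixes $\alpha$, because both sides contain
$H_f$. It sends $\vec b$ to $\alpha\delta$, because $f'$ is onto. Hence the
names selected for $\alpha$ are $\alpha$ themselves, and those selected for
$\delta$ are distinct members of $\gamma_0$. After renaming,
$Q\equiv\new{\delta\gamma}(\sto{T}\parallel N)$ and
\[
Y\equiv\new{\alpha\delta\gamma}\big(\sto{T}\parallel N\parallel\sto{E}
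\parallel H_f\parallel H_{f'}\big),
\]
where $T+E\cong S+E$ and no name of $\gamma$ occurs in $T$. Thus $T\cong S$.
With $B=\sto{T}\parallel\new{\gamma}N$, the map $f\cup f'$ shows that
$A\parallel\sto{E}\Hrel B\parallel\sto{E}$. The extra condition for the safe
calculus holds since $S$ and $T$ contain the same anonymous names.
\end{proof}

\begin{proposition}\label{prop:complete}
The relation $\Hrel$ is a store bisimulation. Hence ${\approx}={\asymp}$, and
$\approx$ is an equivalence.
\end{proposition}
\begin{proof}
Let $P\Hrel Q$, and write $P\equiv\new{\delta}A$ as in Lemma~\ref{lem:open}.
That lemma, with $E=\emptyset$, gives $Q\equiv\new{\delta}B$ and $A\Hrel B$,
where $B\equiv\sto{T}\parallel\new{\gamma}N$ and $T\cong\st(A)$. In the safe
calculus $B$ is exposed, and the proposed witness is $(\delta,A,B)$.

In the full calculus, take $\gamma$ fresh and let $B_0=\sto{T}\parallel N$.
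Apply the lemma again, to $B\Hrel A$ and $B\equiv\new{\gamma}B_0$. This gives
$A\equiv\new{\gamma}A_0$ with $B_0\Hrel A_0$. Since $A$ has a standard form
without quantifiers, $\gamma$ is vacuous and $A_0\equiv A$. The proposed
witness is $(\delta\gamma,A,B_0)$.

In both cases the first clause of Definition~\ref{def:bisim} holds, and the two
exposed processes, now called $A$ and $B$, satisfy $A\Hrel B$. Let
$A\lts{E}P'$. Lemma~\ref{lem:open}, with no names to open, gives
$A\parallel\sto{E}\Hrel B\parallel\sto{E}$. By Lemma~\ref{lem:dec},
$A\parallel\sto{E}\red P'\parallel\sto{E}$. By Lemma~\ref{lem:idle}, this is
matched within $\Hrel$ by a reduction of $B\parallel\sto{E}$. By
Lemma~\ref{lem:dec}, the result is $Q'\parallel\sto{E}$, where $B\lts{F}Q'$ and
$F\subseteq E$. Transitions of $B$ are treated symmetrically.

Thus ${\asymp}\subseteq{\Hrel}\subseteq{\approx}$, and Lemma~\ref{lem:par}
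gives the remaining inclusion.
\end{proof}

\subsection{Comparison of the equivalences}

It remains to treat holes inside queries. Write $P\approx_S Q$ for
$\sto{S}\parallel P\approx\sto{S}\parallel Q$. This is an equivalence. It is
preserved by enlarging $S$, by par, and by quantifying a name which does not
occur in $S$.

The transitions of a query $V$ are exactly $V\lts{G}\new{\varepsilon}R$, where
$V\Downarrow_G R$ and the names $\varepsilon$ are neither free in $V$ nor
present in $G$. Define $U\preccurlyeq_S V$ to mean that, for each answer
$U\Downarrow_F R$, there is a transition $V\lts{G}R'$ with $G\subseteq S\cup F$
and $R\approx_{S\cup F}R'$.

\begin{lemma}[Queries beside a store]\label{lem:queries}
$U\approx_S V$ if and only if $U\preccurlyeq_S V$ and $V\preccurlyeq_S U$.
Consequently, $U\oplus V\approx_S V$ if and only if $U\preccurlyeq_S V$.
\end{lemma}
\begin{proof}
Suppose that $U\approx_S V$. The names opened by any witness are vacuous, so
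its exposed processes are $\sto{S}\parallel U$ and $\sto{S}\parallel V$. Given
$U\Downarrow_F R$, let $E=F-S$, so that $S+E=S\cup F$. By Lemma~\ref{lem:dec},
the reply to $\sto{S}\parallel U\lts{E}\sto{S}\parallel R$ comes from a
transition $V\lts{G}R'$ with $G\subseteq S+E$, and $R\approx_{S+E}R'$.

Conversely, a transition of $\sto{S}\parallel U$ with label $E$ leads to
$\sto{S}\parallel\new{\varepsilon}R$, where $U\Downarrow_F R$ and
$F\subseteq S+E$, and $\varepsilon$ is fresh for $S$, $E$, $U$ and $V$. Take
$V\lts{G}R'$ as in the definition of $U\preccurlyeq_S V$. Since
$G\subseteq S\cup F\subseteq S+E$, both $V\lts{G}\new{\varepsilon}R'$ and
$\new{\varepsilon}R\approx_{S+E}\new{\varepsilon}R'$ hold. Hence
$\sto{S}\parallel V$ has a reply with label $G-S\subseteq E$. The other side is
symmetric.

The last claim follows since the answers of $U\oplus V$ are those of $U$ and
of $V$.
\end{proof}

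Open terms are called store bisimilar when all their corresponding closed
instances are.

\begin{lemma}[Congruence]\label{lem:cong}
Store bisimilarity of open terms is preserved by every constructor.
\end{lemma}
\begin{proof}
Fix a closing substitution, with bound names chosen fresh for it. Par and blank
nodes are covered by Section~\ref{sec:bisim} and transitivity. For the query
constructors, apply Lemma~\ref{lem:queries} with $S$ empty.

An answer of a choice or a select is an answer of a branch or an instance. It
is matched by a transition of the corresponding branch or instance, which is
also a transition of the whole query.

For tensor, let $U_i\Downarrow_{F_i}R_i$ be matched by $V_i\lts{G_i}R_i'$, for
$i=1,2$. Renaming vacuous quantifiers apart gives
$V_1\otimes V_2\lts{G_1+G_2}R_1'\parallel R_2'$, where
$G_1+G_2\subseteq F_1+F_2$. Since $R_i\approx_{F_1+F_2}R_i'$, replacing one
component at a time gives
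$R_1\parallel R_2\approx_{F_1+F_2}R_1'\parallel R_2'$. Iteration is the same
argument with $n$ factors.

Finally, let $P\approx Q$, and let $U\Downarrow_F R$ be matched by
$V\lts{G}R'$. Then $V\then Q\lts{G}R'\parallel Q$ and
$R\parallel P\approx_F R'\parallel Q$.
\end{proof}

\begin{theorem}[Full abstraction]\label{thm:main}
In both the full calculus and the safe calculus, for all closed processes $P$
and $Q$,
\[
P\simeq Q\quad\Longleftrightarrow\quad P\asymp Q
\quad\Longleftrightarrow\quad P\approx Q .
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:par} and~\ref{lem:cong} give ${\approx}\subseteq{\simeq}$. The
definitions give ${\simeq}\subseteq{\asymp}$.
Proposition~\ref{prop:complete} gives ${\asymp}\subseteq{\approx}$.
\end{proof}

The theorem locates the original bisimilarity $\sim$. Read up to $\equiv$, the
transition system of~\cite{HS11} consists of the inputs $\lts{E}$ together with
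outputs. A process $\new{\alpha\gamma}(\sto{S}\parallel M)$ outputs $E$,
extruding the fresh names $\alpha$, if $F\sqsubseteq E$ for some
$F\subseteq S$. Here the names of $\alpha$ occur in $E$ and those of $\gamma$
do not. The result is $\new{\gamma}(\sto{S}\parallel M)$. The relation $\sim$
is strong bisimilarity for these labels.

\begin{proposition}\label{prop:compare}
In the safe calculus, $\sim$ is strictly contained in $\simeq$. In the full
calculus, neither relation contains the other.
\end{proposition}
\begin{proof}
The queries $\one\oplus\ask C$ and $\one$ of~\eqref{eq:examples} are not
related by $\sim$, since only the first can input $C$.

In the safe calculus, consider the pairs
$(P\parallel\sto{S},Q\parallel\sto{S})$ with $P\sim Q$. The stores of $P$ and
$Q$ have equal size, namely the largest size of an output. Write
$P\equiv\new{\alpha}A$, where $A$ is exposed and the names $\alpha$ are fresh
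and occur in $\st(A)$. Let $P$ output $\st(A)$, extruding $\alpha$. The reply
must use the entire store of $Q$. Hence $Q\equiv\new{\alpha}B$, where $B$ is
exposed, $A\sim B$ and $\st(B)\sqsubseteq\st(A)$. Letting $B$ output its store
gives $\st(A)\sqsubseteq\st(B)$. By Lemma~\ref{lem:dec}, the inputs of
$A\parallel\sto{S}$ and $B\parallel\sto{S}$ match with equal labels. So
$(\alpha,A\parallel\sto{S},B\parallel\sto{S})$ is a witness, and the pairs form
a store bisimulation. Theorem~\ref{thm:main} gives ${\sim}\subseteq{\simeq}$.

In the full calculus, $\new{a}\ask(a\ a\ a)\sim\bot$, since neither process has
an input or a triple to output. Beside the select in~\eqref{eq:guess}, the
first process allows two successive reductions, whereas $\bot$ allows only one.
\end{proof}

Thus the soundness theorem of~\cite{HS11}, which is stated without a safety
condition, is recovered for the safe calculus. For the full calculus, $\sim$
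must be replaced.

\section{A complete algebra for the full calculus}
\label{sec:algebra}

\subsection{Laws for queries and processes}

This subsection concerns the full calculus. The proof system derives equations
between closed processes. The notation $P=_S Q$ abbreviates
$\sto{S}\parallel P=\sto{S}\parallel Q$, and $U\leq_S V$ abbreviates
$U\oplus V=_S V$. An empty subscript is omitted. Equality is an equivalence
which contains $\equiv$ and is preserved by $\parallel$, $\bigwedge$, $\oplus$,
$\otimes$ and then. Derivations are well-founded, but may branch infinitely.

The first group of laws is taken from~\cite{HS11}.
\begin{itemize}
\item[(A1)] Queries form a commutative idempotent semiring under $\oplus$,
  $\otimes$, $0$ and $\one$.
\item[(A2)] $\phi=\one$ if $\vDash\phi$, and $\phi=0$ otherwise. If
  $C\sqsubseteq C'$, then $\ask C\leq\ask C'$.
\item[(A3)] $\one\then\bot=\one$,\quad $U\then P=U\otimes(\one\then P)$,\quad
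  $(U\then P)\then Q=U\then(P\parallel Q)$.
\item[(A4)] $U\{v/z\}\leq\sel{z}U$\quad and\quad $U^n\leq\iter U$.
\end{itemize}
The second group consists of their rules for choice and colimits, now permitted
beside any store.
\begin{itemize}
\item[(B1)] If $U=_S V$, then $U\oplus W=_S V\oplus W$.
\item[(B2)] If $U\{v/z\}\otimes V\leq_S W$ for all $v$, then
  $(\sel{z}U)\otimes V\leq_S W$.
\item[(B3)] If $U^n\otimes V\leq_S W$ for all $n$, then
  $\iter U\otimes V\leq_S W$.
\end{itemize}
The third group is added here.
\begin{itemize}
\item[(C1)] $\bot=0$\quad and\quad
  $U\parallel V=(U\then V)\oplus(V\then U)$.
\item[(C2)] $\sto{C}=\sto{C'}$ if $C\sqsubseteq C'\sqsubseteq C$.
\item[(C3)] Suppose that, for each $F'\sqsubseteq F$, there are
  $G\subseteq S\cup F'$ and $Q$ with $P=_{S\cup F'}Q$ and
  $\asks{G}\then Q\leq W$. Then $\asks{F}\then P\leq_S W$.
\item[(C4)] If $\asks{G}\then P\leq W$, and $a$ is free in neither $G$ nor $W$,
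  then $\asks{G}\then\new{a}P\leq W$.
\end{itemize}
Law (C1) is an expansion law in the sense of Hennessy and Milner~\cite{HM85},
with then in the role of the left merge of Bergstra and Klop~\cite{BK84}. Rule
(C3) expresses persistence. Without aliases, it amounts to deriving
$\asks{F}\then P\leq_S\asks{G}\then Q$ from $G\subseteq S\cup F$ and
$P=_{S\cup F}Q$. Rule (C4) reflects the ability of a select to choose a bound
name.

By (A1) and (B1), $\leq_S$ is a preorder containing $\leq$, with $\oplus$ as
join, and mutual inequality gives $=_S$. Laws (A1) and (A3) give
$U\then\bot=U$ and
\begin{equation}\label{eq:merge}
(U\then P)\otimes(V\then Q)=(U\otimes V)\then(P\parallel Q).
\end{equation}
They also make tensor and then monotone for $\leq$ in their query arguments.
The next lemma says that a query is provably the join of its answers.

\begin{lemma}[Queries as joins]\label{lem:join}
\leavevmode
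\begin{enumerate}
\item If $U\Downarrow_F R$, then $\asks{F}\then R\leq U$ is derivable.
\item If $(\asks{F}\then R)\otimes V\leq_S W$ is derivable for every answer
  $U\Downarrow_F R$, then so is $U\otimes V\leq_S W$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is by induction on the answer. Use (A2) for asks and
constraints, (A1) for choice, \eqref{eq:merge} for tensor, (A3) for then, and
(A4) for select and iteration.

The second part is by induction on the number of constructors in $U$, for all
$V$. For $\ask C$, use the answer with label $\{C\}$. For a constraint use
(A2), and for choice use distributivity. For $U_1\then P$, apply the induction
hypothesis to $U_1$, with $(\one\then P)\otimes V$ in place of $V$.

For $U_1\otimes U_2$, fix an answer $U_1\Downarrow_{F_1}R_1$.
By~\eqref{eq:merge} and the induction hypothesis for $U_2$, the inequality
$(\asks{F_1}\then R_1)\otimes U_2\otimes V\leq_S W$ is derivable. Now apply the
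induction hypothesis to $U_1$. For $\iter U_1$, this argument repeated $n$
times gives $U_1^n\otimes V\leq_S W$ for each $n$, and (B3) applies. For
select, apply the induction hypothesis to every instance and use (B2).
\end{proof}

\begin{theorem}[Completeness of the algebra]\label{thm:algebra}
For closed processes of the full calculus, $P=Q$ is derivable if and only if
$P\simeq Q$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $\simeq$ may be replaced by the congruence
$\approx$. By Lemma~\ref{lem:queries}, the meaning of $\leq_S$ is
$\preccurlyeq_S$.

For soundness, the two sides of each law (A1)--(A4) have the same answers, or
the required inclusion of answers. Rules (B1)--(B3) are sound by
Lemma~\ref{lem:queries}, since $\preccurlyeq_S$ is a condition on each answer
separately. In (C1) and (C2) the two sides have equivalent stores and the same
transitions.

For (C3), an answer of $\asks{F}\then P$ has a label $F'\sqsubseteq F$ and
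leaves $P$. Take the corresponding $G$ and $Q$. Then $W\lts{G'}R'$ with
$G'\subseteq G$ and $Q\approx_G R'$. Hence $G'\subseteq S\cup F'$ and
$P\approx_{S\cup F'}R'$, as required.

For (C4), an answer of $\asks{G}\then\new{a}P$ has a label $F\sqsubseteq G$, in
which $a$ does not occur. The premise gives $W\lts{F'}R'$ with $F'\subseteq F$
and $P\approx_F R'$. Hence $W\lts{F'}\new{a}R'$ and
$\new{a}P\approx_F\new{a}R'$.

Completeness is by induction on $w(P)+w(Q)$. Take a witness
$(\alpha,\sto{S}\parallel M,\sto{T}\parallel N)$ for $P\approx Q$. Law (C2)
derives $\sto{S}=\sto{T}$. Repeated use of (C1) derives $M=U$ and $N=V$ for
some queries $U$ and $V$. Expansion of two queries preserves weight, and $0$
has no answers. So every answer of $U$ leaves a process of weight below $w(P)$,
and likewise for $V$ and $w(Q)$. By soundness, $U\approx_S V$.

Let $U\Downarrow_F R$ and $F'\sqsubseteq F$. Then $U\Downarrow_{F'}R$. By
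Lemma~\ref{lem:queries}, there is an answer $V\Downarrow_G R'$ with
$G\subseteq S\cup F'$ and $R\approx_{S\cup F'}\new{\varepsilon}R'$, where
$\varepsilon$ is fresh for $V$ and $G$. Stored triples have weight zero, so the
induction hypothesis derives $R=_{S\cup F'}\new{\varepsilon}R'$.
Lemma~\ref{lem:join}(1) and (C4) derive
$\asks{G}\then\new{\varepsilon}R'\leq V$.

As $F'$ was arbitrary, (C3) derives $\asks{F}\then R\leq_S V$.
Lemma~\ref{lem:join}(2) then derives $U\leq_S V$. By symmetry, $U=_S V$ is
derivable. Hence so is $\sto{S}\parallel M=\sto{T}\parallel N$, and quantifying
$\alpha$ gives $P=Q$.
\end{proof}

\subsection{Deciding equivalence without iteration}

The characterisation removes the quantification over contexts. In the following
theorem, only the two processes under comparison are restricted. Contexts may
still use iteration.

\begin{theorem}[Complexity]\label{thm:pspace}
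Suppose that $\beta$ is finite and that constraints are Boolean combinations of
equalities. For closed processes without iteration, contextual equivalence is
in PSPACE in both calculi, and is PSPACE-complete in the full calculus.
\end{theorem}
\begin{proof}
Read Definition~\ref{def:bisim} as a game. In each round the defender chooses a
witness satisfying the first clause, the attacker chooses a transition, and the
defender replies. A player with no move loses. Weights are finite, are bounded
by the size of the input, and decrease in each round. So there are linearly
many rounds, and the defender wins exactly when the processes are store
bisimilar.

No subterm is duplicated during a play. Each select is instantiated at most
once, and each ask adds at most one triple to each store. Hence positions have
polynomial size. A witness is given by the bound names to be opened and a
partial matching between them, since names vacuous on both sides can be
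dropped. Values which occur neither in the position nor in $\beta$ may be
permuted, respecting sorts and anonymity. Up to such permutations, every move
has a description of polynomial size, which can be checked in polynomial time.
The upper bound follows, since alternating polynomial time is
PSPACE~\cite{CKS81}.

For hardness, take a closed quantified Boolean formula with variables
$x_1,\dots,x_n$, in this order, and matrix $\psi$. Deciding its truth is
PSPACE-complete~\cite{SM73}. The reduction uses conjunction and disjunction
gadgets of a standard kind for bisimulation (compare~\cite{CBW12}). Represent
the truth values by distinct anonymous names $b_0$ and $b_1$, and read each
atom $x_j$ of $\psi$ as $x_j=b_1$. Define queries as follows, renaming bound
variables to avoid capture.
\begin{align*}
\Gamma_n(s)&=\big((s=b_1)\vee\psi\big)\\
\Delta_i(u,v)&=\sel{x_i}\sel{s}\Big(\big((x_i=b_0\wedge s=u)\vee
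  (x_i=b_1\wedge s=v)\big)\then
  \big(\sto{(x_i\ x_i\ x_i)}\parallel\Gamma_i(s)\big)\Big)\\
\Gamma_{i-1}(s)&=\begin{cases}
  \Delta_i(s,s)&\text{if $x_i$ is universal,}\\
  \sel{u}\sel{v}\big(\chi\then\Delta_i(u,v)\big)&\text{if $x_i$ is existential.}
\end{cases}
\end{align*}
The constraint $\chi$ says that $u,v\in\{b_0,b_1\}$, and that $u\neq v$ exactly
when $s=b_1$. The query $\Gamma_0(s)$ has polynomial size.

The claim is that, for every $S$ and every assignment to $x_1,\dots,x_i$, the
equivalence $\Gamma_i(b_0)\approx_S\Gamma_i(b_1)$ holds exactly when the
remaining formula is true. This is clear for $i=n$. Assume it for $i$, fix
$x_1,\dots,x_{i-1}$, and let $p_j$ be the truth of the remaining formula when
$x_i=b_j$.

All labels are empty, and the constraints force each selected name to be $b_0$
or $b_1$. The two answers of $\Delta_i(u,v)$ leave inequivalent stores. So, by
Lemma~\ref{lem:queries} and the induction hypothesis,
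\[
\Delta_i(u,v)\approx_S\Delta_i(u',v')\quad\Longleftrightarrow\quad
(u=u'\text{ or }p_0)\text{ and }(v=v'\text{ or }p_1).
\]
In the universal case the condition is therefore $p_0\wedge p_1$. In the
existential case, $\Delta_i(b_0,b_0)$ and $\Delta_i(b_1,b_1)$ are to be matched
with $\Delta_i(b_0,b_1)$ and $\Delta_i(b_1,b_0)$. This is possible exactly when
$p_0\vee p_1$. The claim follows, and for $i=0$ it gives the reduction.
\end{proof}

\section{Conclusion}

Read-only contexts suffice to enforce a labelled bisimulation. They determine
the store up to aliases and renaming of blank nodes, including multiplicities.
They also determine each transition, up to the triples which are known to be
available. Store bisimilarity records exactly this information, in both the
full and the safe calculus. The proof relies on termination, which allows
ordinal heights to replace barbs and allows blank nodes to be remembered
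outside the store.

Several questions remain. The complete algebra is infinitary, and is given only
for the full calculus. The safe calculus would need further laws for blank
nodes which have not yet been published. Decidability with equality constraints
is not settled in the presence of iteration. Finally, all equivalences
considered here count reductions, and a weak equivalence would require
different observers.

\end{document}
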